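\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\MSE}{\operatorname{MSE}}

\title{Backward Greedy User Selection for Item Cold-Start:\\ A Short Proof via an Exchange Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A collaborative filtering recommender learns about a new item by asking a few users to rate it. Anava et al.\ choose these users by backward greedy elimination. Assuming that the information matrices are diagonal, they prove that the excess prediction error is at most $(e^t-1)/t$ times the optimum, where $t$ is a steepness parameter. Their proof combines operator monotonicity with Il'ev's theorem on supermodular minimization. We replace both by a single swap of two users. The resulting proof takes half a page, uses no further assumption and no outside theorem, and gives more: the algorithm is exactly optimal. It also covers users with unequal noise variances.
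\end{abstract}

\section{Introduction}

Collaborative filtering predicts ratings from earlier ratings, so it has little to say about an item that nobody has rated. This is the \emph{item cold-start} problem. One remedy is to have $B$ users review the item, and to infer from their answers what everyone else will think of it. The quality of that inference depends on who is asked.

Anava et al.~\cite{anava} treat the choice of reviewers as a problem of optimal design. Their algorithm starts with all available users and repeatedly discards the one whose loss hurts least, until $B$ remain. Their main theorem compares the prediction error of this selection with that of the best one. The purpose of this paper is to give an elementary proof of that theorem.

We first outline the result and its relation to earlier work. Section~\ref{sec:model} sets up the model, Section~\ref{sec:analysis} gives the algorithm and the proof, and Section~\ref{sec:conc} concludes.

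\subsection{Informal Statement of Results}

The analysis in~\cite{anava} assumes that every set of $B$ available users has a diagonal information matrix. We observe that this places each user's vector on a coordinate axis, so the objective is a sum of reciprocals, one for each axis. Suppose now that the algorithm is about to discard a member of an optimal set. By the convexity of $1/x$, that member can be swapped for a surviving user at no loss. Some optimal set therefore survives to the end.

This gives two results: (1) the main theorem of~\cite{anava} (Theorem~2 there) holds with the factor $(e^t-1)/t$ improved to $1$; and (2) so does its extension to unequal variances (Theorem~6 there).

\subsection{Related Work}

\noindent\textit{\textbf{Supermodular minimization.}}
The proof in~\cite{anava} has two main ingredients. It adapts Sagnol's work on trace functions and operator monotonicity~\cite{sagnol} to show that the objective is supermodular. It then invokes Il'ev's guarantee for the backward greedy algorithm~\cite{ilev}, a counterpart of the curvature bound of Conforti and Cornu\'ejols~\cite{cc}. Our proof needs neither ingredient. From~\cite{anava} we keep the model, the algorithm, and the expression of the error as a trace, which we derive again.

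\medskip
\noindent\textit{\textbf{Resource allocation.}}
The closest precedent for our argument is the classical fact that greedy marginal allocation minimizes a separable convex function under a budget. It goes back to Gross~\cite{gross} and Fox~\cite{fox}, and was generalized by Federgruen and Groenevelt~\cite{fg}. Wright~\cite{wright} treats sums of reciprocals in this way for stratified sampling. The exchange technique is standard in that area, and we do not claim it. Our contribution is to notice that the hypothesis of~\cite{anava} leads to a problem of this kind, and to carry out the exchange directly on the users. We know of no earlier proof of their theorem along these lines.

\medskip
\noindent\textit{\textbf{Optimal design without diagonality.}}
For general vectors, the known guarantees involve other parameters. Backward elimination is compared with the full pool in~\cite{dhm,ab}. Forward selection is analyzed through relaxations of supermodularity or submodularity in~\cite{bls,cr,mussmann}.

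\section{Preliminaries and Model}\label{sec:model}

\subsection{The Latent Factor Model}

The rating that user $u$ gives to the new item $i$ is
\[
r_{ui}=\mu+b_u+b_i+Q_i^\top P_u+\varepsilon_{ui}.
\]
The mean $\mu$, the user bias $b_u$ and the user vector $P_u\in\R^k$ are known. The item parameters $b_i$ and $Q_i\in\R^k$ are not. The noise terms $\varepsilon_{ui}$ are independent and have mean zero. With $d=k+1$, $x_u=(1,P_u)\in\R^d$ and $\theta=(b_i,Q_i)$, the model reads
\[
y_u:=r_{ui}-\mu-b_u=x_u^\top\theta+\varepsilon_{ui}.
\]
This equation is unchanged if we replace every $x_u$ by $Tx_u$ and $\theta$ by $(T^\top)^{-1}\theta$, for an invertible matrix $T$. The vectors $x_u$ are nonzero in any such coordinates.

\subsection{Problem Definition}

We are given a finite pool $\U^i$ of available users and a budget $1\le B\le|\U^i|$. A \emph{$B$-set} is a subset of $\U^i$ of size $B$. The ratings of a selected set $S$ are used to form predictions $\tilde r_{ui}$ for a population $\U$. As in~\cite{anava}, this population is treated as fixed and disjoint from the selected users. The mean squared error is
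\[
\MSE(S)=\frac1{|\U|}\sum_{u\in\U}(\tilde r_{ui}-r_{ui})^2,
\]
and $\U_B^*$ denotes a $B$-set that minimizes $\E[\MSE(S)]$. We write $S+u$ for $S\cup\{u\}$ and $S-v$ for $S\setminus\{v\}$.

\section{Algorithms and Analysis}\label{sec:analysis}

\subsection{Least Squares Estimation}

The information matrix of $S\subseteq\U^i$ is $M_S=\sum_{v\in S}x_vx_v^\top$. For a $B$-set, this is the matrix $P_BP_B^\top$ of~\cite{anava}. When it is invertible, the least squares estimator and its predictions are
\[
\tilde\theta=M_S^{-1}\sum_{v\in S}y_vx_v,
\qquad
\tilde r_{ui}=\mu+b_u+x_u^\top\tilde\theta .
\]
Put $F(S)=\tr(M_S^{-1})$. When $M_S$ is singular, we take both $F(S)$ and the expected error to be $+\infty$.

\subsection{The Optimal Design Approach}

We work under the standing assumptions of~\cite[Sections 3.1 and 3.2.1]{anava}:
\begin{description}
\item[(A1)] The coordinates are chosen so that $\sum_{u\in\U}x_ux_u^\top=|\U|\,I$.
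\item[(A2)] $M_S$ is invertible for every $B$-set $S$. (One such set is enough for our proof.)
\item[(A3)] $M_S$ is diagonal for every $B$-set $S$.
\end{description}
We treat equal noise variances first, and then unequal ones.

\subsubsection{Identically Distributed Noise Terms}

The following standard identity reduces the selection problem to minimizing $F$. The short calculation is in Appendix~\ref{app:trace}.

\begin{lem}\label{lem:trace}
Assume \textup{(A1)}, and let every noise term have variance $\sigma^2>0$. Then
\[
\E[\MSE(S)]=\sigma^2+\sigma^2F(S).
\]
\end{lem}

Algorithm~\ref{alg} is the algorithm BGS1 of~\cite{anava}. Ties may be broken arbitrarily.

\begin{algorithm}[ht]
\caption{Backward Greedy Selection}\label{alg}
\begin{algorithmic}[1]
\STATE $S\leftarrow\U^i$.
\WHILE{$|S|>B$}
\STATE Choose $v\in S$ that minimizes $F(S-v)$, and set $S\leftarrow S-v$.
\ENDWHILE
\STATE Return $\U_B^{ALG}=S$.
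\end{algorithmic}
\end{algorithm}

The guarantee of~\cite{anava} is stated in terms of the following parameter.

\begin{defn}\label{def:steep}
Let $f:2^E\to\R$, and write $\delta_v(S)=f(S-v)-f(S)$ for $v\in S$. The function $f$ is \emph{decreasing and supermodular} if $0\le\delta_v(S)\le\delta_v(S')$ whenever $v\in S'\subseteq S$. Its \emph{steepness} is then
\[
s=\max_{v\in E}\frac{\delta_v(\{v\})-\delta_v(E)}{\delta_v(\{v\})}\in[0,1],
\]
where $0/0$ is read as $0$.
\end{defn}

Anava et al.\ take $t=s/(1-s)$, where $s$ is the steepness of $F-F(\U^i)$. This calls for a convention on the sets where $M_S$ is singular. The choice does not matter here, because we prove the bound for every $t\ge0$. We read $(e^t-1)/t$ as $1$ at $t=0$; at $s=1$ the bound is vacuous.

\begin{thm}\label{thm:main}
Assume \textup{(A1)--(A3)}, and let every noise term have variance $\sigma^2>0$. Then the output of Algorithm~\ref{alg} satisfies
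\[
\E\big[\MSE(\U_B^{ALG})\big]=\E\big[\MSE(\U_B^*)\big].
\]
In particular, for every $t\ge0$,
\begin{equation}\label{eq:bound}
\E\big[\MSE(\U_B^{ALG})\big]\le\sigma^2+\frac{e^t-1}{t}\Big(\E\big[\MSE(\U_B^*)\big]-\sigma^2\Big).
\end{equation}
\end{thm}

\begin{proof}
We may assume $B<|\U^i|$, since otherwise there is only one $B$-set.

\medskip
\noindent\emph{Step 1: every available user lies on an axis.}
Fix coordinates $j\ne\ell$ and put $c_v=x_v(j)\,x_v(\ell)$. By (A3), the numbers $c_v$ sum to zero over every $B$-set. Any two users can be completed to $B$-sets by the same $B-1$ others, so all the $c_v$ are equal, and hence zero. Thus $x_v$ has exactly one nonzero coordinate. Call it the \emph{axis} of $v$, and call $w_v=\|x_v\|^2$ the \emph{weight} of $v$. If $m_j(S)$ is the total weight of the users of $S$ on axis $j$, then
\begin{equation}\label{eq:sep}
F(S)=\sum_{j=1}^d\frac1{m_j(S)}\qquad\text{for every }S\subseteq\U^i.
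\end{equation}

\noindent\emph{Step 2: the current set always contains a $B$-set that minimizes $F$.}
This is true at the start. Suppose that the current set $S$ contains a minimizer $O$, and that the algorithm discards $v$. If $v\notin O$, then $O$ survives. Otherwise pick $u\in S\setminus O$, on the axis of $v$ if possible. The greedy rule and the inclusion $O\subseteq S-u$ give
\begin{equation}\label{eq:greedy}
F(S-v)\le F(S-u)\le F(O)<\infty .
\end{equation}
The $B$-set $O'=O+u-v$ lies in $S-v$, so it suffices to show that $F(O')\le F(O)$.

If $u$ and $v$ share an axis, then \eqref{eq:sep} and \eqref{eq:greedy} give $w_v\le w_u$. Hence $F(O')\le F(O)$.

If they do not, then by the choice of $u$, the sets $O+u$ and $S$ have the same users on the axis of $v$. Discarding $v$ therefore costs the same in both, and
\[
F(O')-F(O+u)\;=\;F(S-v)-F(S)\;\le\;F(S-u)-F(S)\;\le\;F(O)-F(O+u).
\]
The last inequality holds because $O+u\subseteq S$, and the cost $\frac1{m-w_u}-\frac1m$ of discarding $u$ from an axis of total weight $m>w_u$ decreases with $m$. Again $F(O')\le F(O)$.

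\medskip
When the algorithm stops we have $|S|=B$, so $S$ is itself a minimizer of $F$. Lemma~\ref{lem:trace} now gives the equality. Inequality~\eqref{eq:bound} follows because $e^t-1\ge t$ and $\E[\MSE(\U_B^*)]\ge\sigma^2$.
\end{proof}

\noindent\textit{\textbf{Regularization.}}
Step~2 is unaffected if a constant $\lambda>0$ is added to every $m_j$. Backward greedy selection is therefore also exactly optimal for $\tr((\lambda I+M_S)^{-1})$. This objective takes the place of $F$ in Lemma~\ref{lem:trace} for the ridge estimator, when the error is also averaged over $\theta$ with $\E[\theta\theta^\top]=(\sigma^2/\lambda)I$; see Appendix~\ref{app:trace}. The averaging is needed because the bias of that estimator depends on $\theta$.

\subsubsection{Non-Identically Distributed Noise Terms}

Now let $\varepsilon_{ui}$ have a known variance $\sigma_u^2>0$. The generalized least squares estimator is
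\[
\tilde\theta=\widehat M_S^{-1}\sum_{v\in S}\sigma_v^{-2}y_vx_v,
\qquad\text{where}\quad
\widehat M_S=\sum_{v\in S}\sigma_v^{-2}x_vx_v^\top .
\]
Put $\widehat F(S)=\tr(\widehat M_S^{-1})$ and $\bar\sigma^2=|\U|^{-1}\sum_{u\in\U}\sigma_u^2$.

\begin{lem}\label{lem:trace2}
Under \textup{(A1)}, this estimator has $\E[\MSE(S)]=\bar\sigma^2+\widehat F(S)$.
\end{lem}

The proof is in Appendix~\ref{app:trace}. The algorithm BGS2 of~\cite{anava} is Algorithm~\ref{alg} with $\widehat F$ in place of $F$.

\begin{thm}
Under \textup{(A1)--(A3)}, BGS2 returns a $B$-set that minimizes the expected error of the generalized least squares estimator. In particular, \eqref{eq:bound} holds for every $t\ge0$ with $\bar\sigma^2$ in place of $\sigma^2$.
\end{thm}

\begin{proof}
By Step~1 above, $\widehat F$ has the form~\eqref{eq:sep} with weights $w_v=\|x_v\|^2/\sigma_v^2$. Step~2 holds for arbitrary positive weights, and Lemma~\ref{lem:trace2} completes the proof.
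\end{proof}

\section{Conclusions and Future Work}\label{sec:conc}

Under the hypotheses of~\cite{anava}, one exchange shows that backward greedy selection is optimal, and their approximation guarantee follows. The proof also shows how restrictive (A3) is, and exact optimality can fail without it.

For an example, take $B=2$ and the four vectors $(1,z)$ with $z=-2,0,1,20$. Discarding them gives, respectively, $F=\frac{404}{762},\frac{408}{854},\frac{407}{888},\frac{8}{14}$. The algorithm thus discards $z=1$, and ends at $\{-2,20\}$ with $F=\frac{406}{484}$. The pair $\{-2,1\}$ does better, with $F=\frac79$.

A non-diagonal instance may still happen to be supermodular, in which case Il'ev's bound applies to it. Such instances lie outside the hypotheses of~\cite{anava}, but Appendix~\ref{app:ilev} covers them by a separate short induction. A natural next question is whether the exchange argument gives a ratio close to $1$ when the user vectors are close to the axes.

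\appendix
\section{Proofs}

\subsection{Proof of Lemmas~\ref{lem:trace} and~\ref{lem:trace2}}\label{app:trace}

We may assume that $M_S$, and hence $\widehat M_S$, is invertible. The estimation error
\[
\tilde\theta-\theta=\widehat M_S^{-1}\sum_{v\in S}\sigma_v^{-2}\varepsilon_{vi}x_v
\]
has mean zero and covariance $\widehat M_S^{-1}\widehat M_S\widehat M_S^{-1}=\widehat M_S^{-1}$. For $u\in\U$ it is independent of $\varepsilon_{ui}$, so
\[
\E\big[(\tilde r_{ui}-r_{ui})^2\big]
=\E\big[(x_u^\top(\tilde\theta-\theta)-\varepsilon_{ui})^2\big]
=\tr\big(\widehat M_S^{-1}x_ux_u^\top\big)+\sigma_u^2 .
\]
Averaging over $u\in\U$ and using (A1) gives Lemma~\ref{lem:trace2}. Lemma~\ref{lem:trace} is the case of equal variances, where the two estimators coincide and $\widehat F=\sigma^2F$. \qed

\medskip
For the remark on regularization, put $A=\lambda I+M_S$. The ridge estimator $A^{-1}\sum_{v\in S}y_vx_v$ has error $A^{-1}\big(\sum_{v\in S}\varepsilon_{vi}x_v-\lambda\theta\big)$. Let $\theta$ be independent of the noise, with $\E[\theta\theta^\top]=(\sigma^2/\lambda)I$. Then the second moment matrix of the error is $A^{-1}(\sigma^2M_S+\sigma^2\lambda I)A^{-1}=\sigma^2A^{-1}$, and the rest of the calculation is the same.

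\subsection{Supermodular Instances That Are Not Diagonal}\label{app:ilev}

Nothing in Section~\ref{sec:analysis} depends on this subsection. The statement below is due to Il'ev~\cite{ilev}, and the one-step estimates are of the kind used in~\cite{cc,ilev}. A related induction for forward selection appears in~\cite{npa}.

\begin{prop}
Let $f:2^E\to\R$ be decreasing and supermodular with steepness $s<1$, and let $t=s/(1-s)$. Let $G$ be the set of size $B$ returned by backward greedy selection on $f$. Then every $O\subseteq E$ of size $B$ satisfies
\[
f(G)-f(E)\le\frac{e^t-1}{t}\big(f(O)-f(E)\big).
\]
\end{prop}

\begin{proof}
Assume $B<|E|$, the other case being trivial. For any sets $S,S'$ that contain $v$, Definition~\ref{def:steep} gives
\[
\delta_v(S')\le\delta_v(\{v\})\le(1+t)\,\delta_v(E)\le(1+t)\,\delta_v(S).
\]
This is all we use about $t$, and it stays true if $t$ is increased. So we may assume $t>0$, and obtain the case $t=0$ as a limit. Put $h(y)=(e^{ty}-1)/t$. This function is convex, with $h(0)=0$ and $h(y)\ge y$.

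For a set $S\neq G$ visited by the algorithm, let
\[
q=|S|-B\ge1,\qquad p=|S\setminus O|\ge q,\qquad N=f(S\cap O)-f(S).
\]
We prove by induction on $q$ that $f(G)-f(S)\le N\,h(q/p)$. The proposition is the case $S=E$.

Let $v$ be the element discarded from $S$, at cost $\rho=\delta_v(S)$. Removing the $p$ elements of $S\setminus O$ one by one costs $N$ in total. Each removal costs at least $\rho$, by supermodularity and the greedy rule. Hence $\rho\le N/p$, which settles $q=1$. Now let $q\ge2$.

If $v\in O$, then $p$ is unchanged and $N$ becomes $N+\delta_v(S\cap O)-\rho\le N+t\rho$. By induction,
\[
f(G)-f(S)\le\rho+(N+t\rho)\,h\Big(\frac{q-1}{p}\Big)
\le N\,\frac{(1+t/p)\,e^{t(q-1)/p}-1}{t}\le N\,h(q/p).
\]

If $v\notin O$, then $p$ becomes $p-1$ and $N$ becomes $N-\rho$. Put $y=\frac{q-1}{p-1}\le\frac qp\le1$ and $c=\frac pq\,h(q/p)\ge1$. Convexity gives $h(y)\le cy$. By induction and $\rho\le N/p$,
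\[
f(G)-f(S)\le\rho+(N-\rho)\,h(y)\le c\,\big(Ny+\rho(1-y)\big)\le c\,N\,\frac qp=N\,h(q/p).\qedhere
\]
\end{proof}

\end{document}
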